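# A Sharp Supply Threshold for Vaccination in Lattice Metapopulation Epidemics with Weekly Shipments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast vaccine shipments must grow to contain an outbreak in the deterministic metapopulation model of Moschen and Aronna. The regions are identical, lie on $\mathbb Z^n$ with $n\ge2$, and have finite-range contacts and finite vaccination capacity. We prove that the critical cumulative supply has order $(t/\log t)^n$. We find the exact constant when the contact matrix is positive semidefinite and the disease satisfies a convexity condition that covers SIR and SEIR. We also obtain the leading term of the optimal linear cost for supplies growing like $t^\alpha$ with $n-1<\alpha<n$. For $\alpha>n$ we do so when contacts are positive semidefinite and a dose costs no more than an infection. In the plane, large constant weekly shipments reduce the long-horizon cost only as the inverse square of the logarithm of their size.

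## I. Introduction

A vaccination campaign against a spreading outbreak is limited by the doses delivered and by the speed at which each region can use them. Moschen and Aronna [1] included both limits in a metapopulation control problem with linear cost. For a given sequence of weekly shipments, they proved that optimal vaccination is bang–bang, with at most one switch per region and week. Related structural results appear in [2], [3].

This paper takes the shipments as the unknown. *How fast must they grow for the outbreak to be contained on a large network, and how does the optimal cost depend on them?*

Two classical pictures suggest different answers in dimension $n$. An uncontrolled epidemic spreads at constant speed [4], so establishing herd immunity ahead of it takes on the order of $t^n$ doses by time $t$. In the firefighter problem, a fire is stopped by surrounding it, and the critical cumulative budget has order $t^{n-1}$ [5], [6]. Continuous versions of that problem are studied in [7], [8], and the two kinds of strategy were compared by simulation for rabies in [9]. To our knowledge, the critical supply has not been determined for a spatial compartmental model.

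The answer lies strictly between these two. A fully vaccinated cordon of radius $L$ does not contain the epidemic, because some infection has crossed it before it closes. If it closes at time $L^\mu$ with $\mu<1$, however, this amount is so small that it needs a time of order $L\log L$ to grow back. That time can be used to bring the next ring of regions to herd immunity. Most of the work goes into showing that no other policy does better.

For identical regions on $\mathbb Z^n$, $n\ge 2$, with finite-range contacts (Assumption 1), we prove the following.

- The critical cumulative supply has order $(t/\log t)^n$. Its constant is explicit under Assumption 2, which covers SIR and SEIR models with commuting (Theorem 1).
- For a supply $t^{\alpha+o(1)}$ with $n-1<\alpha<n$, we find the leading term of the optimal cost, and a single cordon attains it. For $\alpha>n$, we find the leading term when contacts are positive semidefinite and a dose costs no more than an infection (Theorem 2).
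- For a supply asymptotic to $Wt^{n-1}$, the optimal cost over a horizon $T$ has order $T^n$. We determine the behavior of its coefficient as $W\to\infty$ (Theorem 3).

These are statements about the deterministic model, in which arbitrarily small prevalences can grow, a feature discussed by Mollison [10].

The proofs are self-contained, but they adapt three known ideas. Balancing a travel cost $L\log(L/t)$ against exponential growth is familiar from the parabolic Anderson model [11]. The counting in Lemma 3 is a canonical-paths argument [12]. Lemma 6 is a time-dependent counterpart of the optimality of uniform vaccination for positive semidefinite kernels of constant degree [13].

Section II states the model, and Section III bounds the spread of infection. Section IV proves the main results, Section V evaluates them in the plane, and Section VI concludes. Three auxiliary proofs are in the Appendix.

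*Notation.* We write $(g*k)(t)=\int_0^tg(\tau)k(t-\tau)\,d\tau$ and $\hat g(\lambda)=\int_0^\infty g(t)e^{-\lambda t}dt$. A set $A$ has cardinality $|A|$ and indicator $\mathbf 1_A$. The relation $g\sim k$ means $g/k\to1$. Constants, error terms and the meaning of "large" never depend on the policy.

## II. Lattice Epidemic Model Formulation

The regions are the points of $\mathbb Z^n$, $n\ge2$, and each has unit size. Region $i$ has a susceptible proportion $s_i$, a vaccinated proportion $V_i$, and proportions $x_i\in\mathbb R^d$ in the stages of the disease, with the recovered left out. The control is the dose rate $v_i$, written $u_is^{(i)}$ in [1]. The dynamics are
$$
\dot s_i=-s_if_i-v_i,\qquad \dot x_i=s_if_ie_1+Gx_i,\qquad \dot V_i=v_i,\qquad f_i=\sum_jb_{ij}\,\boldsymbol\beta^\top x_j. \tag{1}
$$
Initially a proportion $\iota\in(0,1)$ of region $0$ is in the first stage, and everyone else is susceptible.

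A *policy* is a measurable control on $[0,\infty)$ that satisfies
$$
0\le v_i\le v^{\max},\qquad s_i\ge0,\qquad V(t):=\sum_iV_i(t)\le D(t):=\sum_{0\le w\le t/7}V_w^{\max}. \tag{2}
$$
Here $v^{\max}\in(0,\infty)$ is the regional capacity and $V_w^{\max}\ge0$ is the shipment of week $w$. With $c_v>0$, the cost and its optimal value are
$$
J_T[v]=c_vV(T)+\sum_i\int_0^T\mathbf c^\top x_i\,dt,\qquad J^*(T)=\inf_vJ_T[v].
$$

The following assumption is in force throughout.

**Assumption 1.**

(a) The matrix $b$ is nonnegative, symmetric and translation invariant, with row sums $1$. The set $\Sigma=\{j:b_{0j}>0\}$ is finite and generates $\mathbb Z^n$.

(b) The matrix $G$ is Metzler and Hurwitz, and $\boldsymbol\beta,\mathbf c\ge0$. The functions $a(t)=\boldsymbol\beta^\top e^{Gt}e_1$ and $h(t)=\mathbf c^\top e^{Gt}e_1$ satisfy $\mathcal R_0:=\hat a(0)>1$ and $c_h:=\hat h(0)>0$.

Thus $c_h$ is the cost of one infection. The results involve four more characteristics of the disease:

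- the growth rate $r>0$, defined by $\hat a(r)=1$;
- the herd immunity level $\theta=1-1/\mathcal R_0$;
- the final size $z\in(0,1)$, defined by $z=1-e^{-\mathcal R_0z}$;
- the integer $m\ge1$ for which $a(t)/t^{m-1}$ has a finite positive limit at $0$. It equals $1$ for SIR and $2$ for SEIR.

Regions $i,j$ are *neighbors* if $b_{ij}>0$. Paths and connected sets refer to this graph. Let $\|\cdot\|$ be the norm whose unit ball is the convex hull of $\Sigma$, and let $\omega$ be the volume of that ball. Neighbors are at distance at most $1$. The set $B_L=\{i\in\mathbb Z^n:\|i\|\le L\}$ has $\omega L^n+O(L^{n-1})$ elements.

Let $y_i=1-s_i-V_i$ be the proportion ever infected in region $i$. Put $Y_X=\sum_{i\in X}y_i$, $Y=Y_{\mathbb Z^n}$ and $\Lambda_i(t)=\int_0^tf_i$. A policy **contains** the epidemic if $\sup_tY(t)<\infty$.

Our policies are built from one operation. To *give $p\in(0,1]$ doses to region $i$ by time $t$*, we start at the last beginning of a week not later than $t-1/v^{\max}$. We then vaccinate at full capacity until $p$ doses are used or $s_i=0$. This ensures $s_i(t)\le1-p$ and uses no dose before $t-7-1/v^{\max}$. To *close the cordon of radius $L$* is to do this with $p=1$ on $B_{L+1}\setminus B_L$, which takes $O(L^{n-1})$ doses. We treat each region at most once, so our policies have the weekly bang–bang form found in [1].

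Such rules define a unique trajectory. If a prescribed rate $\tilde v_i$ is applied until $s_i=0$, then
$$s_i(t)=e^{-\Lambda_i(t)}\Big(s_i(0)-\int_0^t\tilde v_ie^{\Lambda_i}\Big)_+ .$$
This is locally Lipschitz in $f_i$, so Picard iteration in $\ell^\infty$ applies. Solutions are global because $\int s_if_i\le1$.

**Remark 1.** In [1] the rates $u_i=v_i/s_i$ are bounded and the network is finite. Neither difference affects our finite-horizon results.

First, replace $v_i$ by $\min\{v_i,Ns_i^N\}$, where $s^N$ is the resulting state. This uses no more doses, and it changes the rate only when $s_i^N-s_i<v^{\max}/N$. By Gronwall's inequality, the states converge uniformly on $[0,T]$ as $N\to\infty$. The bound (6) below then gives convergence of the infection cost, so $J^*(T)$ is unchanged.

Second, for a large horizon $T$ one may delete all regions outside any finite set containing $B_T$. Our upper bounds only need row sums at most $1$, and our lower bounds only involve regions of $B_T$.

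**Proposition 1.** *For every policy, $s_i$ is nonincreasing, $y_i\in[0,1]$ is nondecreasing, and*
$$
\Lambda_i=\sum_jb_{ij}\,a*y_j\le\mathcal R_0,\qquad J_T[v]=c_vV(T)+(h*Y)(T), \tag{3}
$$
$$
\max\big\{s_i\Lambda_i,\ (1-V_i)(1-e^{-\Lambda_i})\big\}\le y_i\le y_i(0)+1-e^{-\Lambda_i}. \tag{4}
$$
*Moreover, $\sup_tY_{B_L}(t)\le(z+o(1))|B_L|$ as $L\to\infty$.*

*Proof.* Since $G$ is Metzler and $s_i\ge0$, we have $x_i\ge0$, which gives the monotonicity. As $\dot y_i=s_if_i$, variation of constants and Fubini's theorem give $\int_0^tx_i=\int_0^te^{G\tau}e_1\,y_i(t-\tau)\,d\tau$. This proves (3).

The bound $y_i\ge s_i\Lambda_i$ holds because $s_i$ is nonincreasing. The other bounds in (4) follow by integrating $(e^{\Lambda_i}y_i)'=(1-V_i)(e^{\Lambda_i})'$.

Finally, let $\bar y$ be the mean of $y_i(t)$ over $B_L$. We have $\sum_{i\in B_L}\Lambda_i(t)\le\mathcal R_0Y_{B_{L+1}}(t)$. Hence (4) and Jensen's inequality give $\bar y\le1-e^{-\mathcal R_0\bar y}+O(1/L)$, which forces $\bar y\le z+o(1)$. ∎

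Since $Y$ is nondecreasing, (3) implies that, as $T\to\infty$,
$$
(c_h-o(1))\,Y(T-\sqrt T)\le J_T[v]-c_vV(T)\le c_hY(T). \tag{5}
$$

## III. Bounds on the Spread of Infection

We first bound the infection that crosses a cordon before it closes, and then its later growth.

**Lemma 1.** *There is $C$ such that every policy satisfies $Y(t)\le e^{Ct}$ and, for $0<\tau\le L$,*
$$
\sum_{\|i\|>L}y_i(\tau)\le e^{CL}(\tau/L)^{mL}.
$$

*Proof.* Choose $C$ with $a(t)\le C^mt^{m-1}/(m-1)!$ for all $t\ge0$. Iterating $y_i\le y_i(0)+\sum_jb_{ij}\,a*y_j$ gives
$$
y_i(t)\le\sum_{k\ge0}(b^k)_{i0}\frac{(Ct)^{mk}}{(mk)!}, \tag{6}
$$
where the remainder tends to zero because $y_j\le1$. Summing over $i$ proves the first claim. If $\|i\|>L$, only terms with $k>L$ contribute. For these, $(C\tau)^{mk}\le(\tau/L)^{mL}(CL)^{mk}$, which proves the second claim. ∎

Call a set $X$ *sealed at time $t_1$* if $s_i(t_1)=0$ for every $i\in X$ that has a neighbor outside $X$.

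**Lemma 2.** *Let $X$ be sealed at time $t_1$, with $s_i(t_1)\le\sigma$ on $X$. If $\lambda\ge0$ and $\sigma\hat a(\lambda)<1$, then*
$$
Y_X(t)\le\frac{Y_X(t_1)\,e^{\lambda t}}{1-\sigma\hat a(\lambda)}\qquad\text{for all }t\ge0.
$$

*Proof.* For all $t$ we have $y_i(t)\le y_i(t_1)+s_i(t_1)\Lambda_i(t)$. Summing over the sealed set gives $Y_X\le Y_X(t_1)+\sigma\,a*Y_X$. Multiply by $e^{-\lambda t}$ and take the supremum over a bounded interval starting at $0$. That supremum is finite by Lemma 1. ∎

If the cordon of radius $L$ is closed by time $\tau\le L$, the complement of $B_L$ is sealed at time $\tau$. For each $\varepsilon>0$, the two lemmas therefore give
$$
\sum_{\|i\|>L}y_i(t)\le C_\varepsilon\exp\Big((1+\varepsilon)rt-L\big(m\log(L/\tau)-C\big)\Big),\qquad t\ge0. \tag{7}
$$

We now turn to lower bounds. By (3), (4) and the definition of $m$, there is $c_1\in(0,1)$ such that, for neighbors $i,j$ and $0<\Delta\le1$,
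$$
y_i(t+\Delta)\ge c_1\big(1-V_i(t+\Delta)\big)\Delta^m\,y_j(t). \tag{8}
$$
The next lemma shows that the exponent in Lemma 1 is attained in most regions, as long as the supply is too small for a cordon.

**Lemma 3 (Seeding).** *There is $C$, depending only on the model, with the following property. For every $\varepsilon>0$ and $\mu\in(0,1]$ there is $c_0>0$ such that, if $\tau(L)=\nu L^\mu$ with $0<\nu\le1$ and*
$$D(\tau(L))\le c_0L^{n-1}\quad\text{for all large }L,$$
*then for all large $L$ and every policy, all but $\varepsilon|B_L|$ regions $i\in B_L$ satisfy*
$$
-\log y_i(\tau(L))\le(\|i\|+\varepsilon L)\Big(m\log\frac L{\tau(L)}+C\Big).
$$

*Proof.* We first fix a path from each $j$ to each $i$. Write $i-j=\sum_{g\in\Sigma}p_g\,g$ with $p_g\ge0$ and $\sum p_g=\|i-j\|$. Follow the points $j+\sum_g\lfloor\xi p_g\rfloor g$ as $\xi$ runs from $0$ to $1$, taking simultaneous jumps one at a time. Then reach $i$ in a bounded number of further steps. For some constant $C_1$, this path has at most $\|i-j\|+C_1$ steps and stays within distance $C_1$ of the segment $[j,i]$.

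For $L\ge1$, a given region lies on at most $C_2L^{n+1}$ of the paths with both endpoints in $B_L$. Indeed, it must be within bounded distance of a point $(1-l/q)j+(l/q)i$, where $q=\lceil L\rceil$ and $l\in\{0,\dots,q\}$. One of the two coefficients is at least $1/2$. Once $l$ and the other endpoint are chosen, the endpoint with that coefficient has $O(1)$ possible values.

We may assume $\varepsilon<1/2$. Choose $\zeta\in(0,\varepsilon/7]$ with $\zeta^\mu\le1/2$, and set $c_0=\varepsilon\omega^2\zeta^n/(16C_2)$. Fix $L_*\ge\max\{1,C_1/\zeta\}$ beyond which the supply hypothesis and the bound $|B_L|\ge\omega L^n/2$ hold. For $L\ge L_*$, put $L_k=\zeta^kL$ and let $k_*$ be the last index with $L_{k_*}\ge L_*$.

By the capacity constraint, $V_i\le1/2$ everywhere until time $1/(2v^{\max})$. Applying (8) with short steps along paths from the origin gives $y_i(\tau(L_*))\ge c_*>0$ on $B_{L_*/\zeta}$. The constant $c_*$ is independent of $L$ and of the policy. Set $E_{k_*}=B_{L_{k_*}}$.

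For $k<k_*$, call a region *blocked* if it has received more than $1/2$ dose by time $\tau(L_k)$. At most $2c_0L_k^{n-1}$ regions are blocked. Let $E_k$ consist of those $i\in B_{L_k}$ for which the path from some $j\in E_{k+1}$ has no blocked region. Counting the paths that meet a blocked region gives
$$
|B_{L_k}\setminus E_k|\,|E_{k+1}|\le2c_0C_2L_k^{2n}.
$$
If $|E_{k+1}|\ge|B_{L_{k+1}}|/2$, the choice of $c_0$ yields $|B_{L_k}\setminus E_k|\le\varepsilon|B_{L_k}|$. By backward induction, this bound holds for $k=0$.

An unblocked path from $E_{k+1}$ to $i\in E_k$ has at most $\|i\|+2\zeta L_k\le2L_k$ steps. Give each step the duration $\tau(L_k)/(4L_k)\le1$. Since $\tau(L_{k+1})\le\tau(L_k)/2$, the path fits between these two times. By (8), each step lowers the bound on $\log y$ by at most
$$
\log\frac2{c_1}+m\log\frac{4L_k}{\tau(L_k)}\le m\log\frac L{\tau(L)}+C,\qquad C=\log\frac{2\cdot4^m}{c_1}.
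$$
Joining these paths across scales, we reach each $i\in E_0$ from $E_{k_*}$ in at most
$$\|i\|+2\zeta L+\sum_{k\ge1}2L_k\le\|i\|+6\zeta L$$
steps. For large $L$, the initial loss $-\log c_*$ is at most $\zeta LC$. Since $7\zeta\le\varepsilon$, the claim follows. ∎

Seeds grow wherever enough susceptibles remain. For a finite connected set $A$, let $\rho_t(A)$ be the Perron root of the matrix $(s_i(t)b_{ij})_{i,j\in A}$.

**Lemma 4 (Growth).** *For $\delta>0$ and $N\ge1$ there is $C$ with the following property. Let $A$ be connected, with $|A|\le N$ and $s_i(t_1)\ge\delta$ on $A$. If $0\le\lambda\le r$ and $\rho_{t_1}(A)\ge1/\hat a(\lambda)+\delta$, then for $0\le t_0\le t_1$,*
$$
\min_Ay_i(t_1)\ge e^{\lambda(t_1-t_0)-C}\min_Ay_i(t_0).
$$

**Lemma 5 (Invasion).** *For $\varepsilon\in(0,z)$ and $\lambda\in(0,r)$ there are $\eta\in(0,\varepsilon)$, $H$ and $L_0$ with the following property. Let $L\ge L_0$, $t_0,\ell\ge0$ and $t\ge t_0+\ell/\lambda+H$. Suppose that $V(t)\le\eta^2|B_L|$, and that $y_i(t_0)\ge e^{-\ell}$ for all but $\eta|B_L|$ regions of $B_L$. Then $Y(t)\ge(z-\varepsilon)|B_L|$.*

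Both lemmas are proved in the Appendix.

## IV. Main Results

The preceding bounds determine the order of the critical supply. To identify its constant, we use the following conditions.

**Assumption 2.**

(a) The matrix $b$ is positive semidefinite.

(b) On $[0,r]$, the function $1/\hat a$ lies on or below its chord: $1/\hat a(\lambda)\le1/\mathcal R_0+\theta\lambda/r$.

**Remark 2.** Item (a) holds when people meet at home and at shared workplaces, that is, when $b=pI+(1-p)PP^\top$ with $p\in[0,1]$ and a commuting matrix $P$. It also holds whenever $b_{00}\ge1/2$. Item (b) holds for any chain of latent stages followed by one infectious stage, because $1/\hat a$ is then a polynomial with positive coefficients. This includes SIR and SEIR.

A policy may cut an area into pieces that grow at different rates, and it may cut these again later. The next lemma shows that the mean susceptible proportion still bounds the growth from below. For a lattice cube $Q$, let $\bar s_Q$ be the mean of $s_i$ over $Q$. Given $t_0$, put $\ell_Q=-\log\min_Qy_i(t_0)$.

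**Lemma 6.** *Let Assumption 2(a) hold. For every $\delta\in(0,1)$ there are $M$ and $C$ such that the following hold for every policy, every cube $Q$ of side $M$, and all $0\le t_0<t_1$.*

*(a) If $0\le\lambda\le r$ and $\lambda(t_1-t_0)>\ell_Q+C$, then $\bar s_Q(t_1)\le1/\hat a(\lambda)+3\delta$.*

*(b) If Assumption 2(b) also holds, then*
$$
\frac r\theta\int_{t_0}^{t_1}\Big(\bar s_Q(t)-\frac1{\mathcal R_0}-4\delta\Big)dt\le\ell_Q+C.
$$

The proof is in the Appendix. Define
$$
\kappa_*=\Big(1-\frac1{\mathcal R_0}\Big)\,\omega\,\Big(\frac{nr}m\Big)^n.
$$

**Theorem 1 (Containment threshold).**

*(a) If $\liminf_{t\to\infty}D(t)/(t/\log t)^n>\kappa_*$, some policy contains the epidemic.*

*(b) There is $\kappa_0>0$, independent of $D$, such that $\limsup_{t\to\infty}D(t)/(t/\log t)^n<\kappa_0$ implies*
$$
\liminf_{T\to\infty}\ \inf_v\frac{Y(T)}{(T/\log T)^n}>0.
$$
*In particular, no policy contains the epidemic.*

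*(c) Under Assumption 2, statement (b) holds with $\kappa_0=\kappa_*$.*

*Proof.* (a) Fix a small $\varepsilon>0$ and set
$$
\mu=1-\frac1n+\varepsilon,\qquad L_k=(1+\varepsilon)^k,\qquad t_k=\frac{(1-\varepsilon)m(1-\mu)}{(1+\varepsilon)r}L_k\log L_k.
$$
For each $k\ge k_0$, close the cordon of radius $L_k$ by time $L_k^\mu$. Give $\theta+\varepsilon$ doses to every region of the ring $B_{L_{k+1}}\setminus B_{L_k+1}$ by time $t_k$.

By time $t$, the cordons have used $O(t^{(n-1)/\mu})=o((t/\log t)^n)$ doses. The rings have used at most $(\theta+\varepsilon)|B_{L_{k+1}}|$, where $k$ is the last index with $t_k\le t+7+1/v^{\max}$. This is at most
$$
(1+o(1))(\theta+\varepsilon)\,\omega\Big(\frac{(1+\varepsilon)^2r}{(1-\varepsilon)m(1-\mu)}\Big)^n\Big(\frac t{\log t}\Big)^n.
$$
The coefficient tends to $\kappa_*$ as $\varepsilon\to0$. For small $\varepsilon$, the supply constraint therefore holds beyond a time independent of $k_0$. Take $k_0$ so large that no dose is used before that time, the cordons are disjoint, and $t_k\ge L_{k+1}^\mu$ for $k\ge k_0$.

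The set $X_k=B_{L_{k+1}+1}\setminus B_{L_k}$ is sealed at time $t_k$, and $s_i(t_k)\le1/\mathcal R_0-\varepsilon$ on it. Lemma 2 with $\lambda=0$, followed by (7), gives
$$
\sup_tY_{X_k}(t)\le\frac{Y_{X_k}(t_k)}{\varepsilon\mathcal R_0}\le C'_\varepsilon\exp\big(-\varepsilon m(1-\mu)L_k\log L_k+CL_k\big).
$$
These bounds are summable, and the sets $X_k$ cover all but finitely many regions. This proves (a).

(b) Suppose that $D(t)\le\kappa(t/\log t)^n$ for large $t$, and put $R=nrT/(m\log T)$. For $\tau(L)=L^{1-1/n}$ we have
$$D(\tau(L))=o(L^{n-1}),\qquad mR\log(R/\tau(R))\sim rT.$$
Lemma 3 therefore gives the following statement. For every $\varepsilon>0$ there is $t_0=o(T)$ such that, for large $T$ and every policy,
$$
-\log y_i(t_0)\le rT\Big(\frac{\|i\|}R+\varepsilon\Big)\quad\text{for all but }\varepsilon|B_R|\text{ regions }i\in B_R. \tag{9}
$$
Apply Lemma 5 with accuracy $z/2$, $\lambda=4r/5$, $L=R/2$, $\ell=3rT/5$ and $t=T$. Its seeding hypothesis follows from (9) with $\varepsilon$ small. Its hypothesis on $V(T)$ holds if $\kappa$ is below a positive constant. Then $Y(T)\ge z|B_{R/2}|/2$, which proves (b).

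(c) Let $\kappa<\kappa_*$ and keep the notation of (b). Fix $\delta$, take $M$ and $C$ from Lemma 6, and tile $\mathbb Z^n$ by cubes of side $M$. Apply (9) with $\varepsilon=\delta/M^n$. Call a cube *good* if it lies in $B_R$ and contains no exceptional region. For large $T$, the union $U$ of the good cubes satisfies
$$
|B_R\setminus U|\le2\delta|B_R|,\qquad \ell_Q+C\le rT\Big(\frac{\|i\|}R+2\delta\Big)\quad\text{for good }Q\text{ and }i\in Q. \tag{10}
$$
Apply Lemma 6(b) with $t_1=T$, multiply by $\theta|Q|/r$, and sum over the good cubes. Since $s_i-1/\mathcal R_0=\theta-V_i-y_i$, we obtain
$$
(\theta-4\delta)(T-t_0)|U|-\int_0^T(V+Y)\,dt\le\theta T\sum_{i\in U}\Big(\frac{\|i\|}R+2\delta\Big).
$$
We have $\sum_{i\in B_R}(1-\|i\|/R)\sim\omega R^n/(n+1)$ and $\theta\omega R^n=\kappa_*(T/\log T)^n$. As $\delta$ is arbitrary,
$$
\frac1T\int_0^T(V+Y)\,dt\ge\frac{\kappa_*-o(1)}{n+1}\Big(\frac T{\log T}\Big)^n.
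$$
The supply constraint bounds $T^{-1}\int_0^TV$ by $(\kappa+o(1))(T/\log T)^n/(n+1)$. Since $Y$ is nondecreasing, it follows that
$$
Y(T)\ge\frac{\kappa_*-\kappa-o(1)}{n+1}\Big(\frac T{\log T}\Big)^n. \qquad ∎
$$

The constant $\kappa_*$ does not depend on the initial prevalence, and it depends on $b$ only through its support. It is also independent of the capacity $v^{\max}$. The capacity constraint is nevertheless essential: if vaccination were instantaneous, $|B_1|$ doses at time $0$ would contain the epidemic.

**Remark 3.** The logarithmic saving requires almost complete vaccination of some regions. Suppose that $V_i\le\bar V<1$ is imposed everywhere. Then (8) with $\Delta=1$ gives $y_i(L+C_1)\ge e^{-CL}$ on $B_L$, with $C$ depending on $\bar V$. Apply Lemma 5 with $L$ a small multiple of $T$. It shows that containment is impossible when $\limsup D(t)/t^n$ is below a positive constant.

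We next determine the optimal cost on either side of the exponent $n$.

**Theorem 2 (Optimal cost).** *Suppose that $\log D(t)/\log t\to\alpha\in(n-1,\infty)$, and set*
$$
R=\frac\alpha{\alpha-n+1}\,\frac{rT}{m\log T},\qquad\Theta(\xi)=1-\frac1{\hat a(r\xi)}.
$$

*(a) If $\alpha<n$, then $J^*(T)\sim c_hz\,\omega R^n$ as $T\to\infty$. This value is attained to leading order by closing a single cordon.*

*(b) If $\alpha>n$, $c_v\le c_h$, and Assumption 2(a) holds, then*
$$
J^*(T)\sim c_v\,\omega R^n\int_0^1\Theta(\xi)\,n\xi^{n-1}d\xi.
$$

*Proof.* Put $\mu_0=(n-1)/\alpha$, so that $m(1-\mu_0)R\log T=rT$. For $\mu<\mu_0$ we have $D(L^\mu)=o(L^{n-1})$. Taking $\mu$ close to $\mu_0$ in Lemma 3 shows that (9) holds with the present $R$.

For the upper bounds, fix a small $\varepsilon>0$ and choose $\mu\in(\mu_0,1)$ with $1-\mu>(1-\varepsilon)(1-\mu_0)$. For large $T$, the supply allows any fixed number of cordons of radii $\xi R$, with fixed $\xi>0$, to be closed by time $T^\mu$. By (7), each of them ensures
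$$
\sum_{\|i\|>\xi R}y_i(t)\le\exp\big((1+\varepsilon)rt-(1-\varepsilon)\xi rT\big),\qquad t\ge0. \tag{11}
$$

(a) Close one cordon, with $\xi=(1+\varepsilon)/(1-\varepsilon)$. It takes $O(R^{n-1})$ doses. By (11) and Proposition 1, $Y(T)\le(z+o(1))|B_{\xi R}|+1$. The upper bound follows from (5) on letting $\varepsilon\to0$.

For the lower bound, fix $0<\xi<\xi'<\xi''<1$. By (9), $y_i(t_0)\ge e^{-\xi'rT}$ outside an arbitrarily small fraction of $B_{\xi R}$. Also $V(T)\le D(T)=o(R^n)$. Lemma 5 with $\lambda=\xi''r$ gives
$$Y(T-\sqrt T)\ge(z-\varepsilon)|B_{\xi R}|$$
for large $T$. Apply (5), and let $\varepsilon\to0$ and $\xi\to1$.

(b) Take $\varepsilon=1/q$ with $q$ a large integer, and put $\xi_k=k\varepsilon$. Close the cordons of radii $\xi_kR$ for $3\le k\le q+3$. Let $t_1=T^{\mu'}$, where $\max\{\mu,n/\alpha\}<\mu'<1$. For $3\le k\le q+2$, give $\Theta(\xi_k-3\varepsilon)+\varepsilon$ doses by time $t_1$ to every region between cordons $k$ and $k+1$. The supply suffices because $\alpha\mu'>n$.

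The set $X_k=B_{\xi_{k+1}R+1}\setminus B_{\xi_kR}$ is sealed at time $t_1=o(T)$. Since $\xi_k\le2$, inequality (11) gives
$$Y_{X_k}(t_1)\le\exp\big(-(\xi_k-2\varepsilon)rT+o(T)\big).$$
Lemma 2 with $\lambda=r(\xi_k-3\varepsilon)$ and $\sigma=1/\hat a(\lambda)-\varepsilon$ then yields $Y_{X_k}(T)\to0$. Beyond radius $(1+3\varepsilon)R$, inequality (11) bounds the total infection at time $T$ by $1$. Hence $Y(T)\le|B_{3\varepsilon R}|+O(1)$. The number of doses divided by $\omega R^n$ tends to the stated integral as $T\to\infty$ and then $q\to\infty$. This proves the upper bound.

For the lower bound, put $T'=T-\sqrt T$. Since $c_v\le c_h$, inequality (5) gives
$$
J_T[v]\ge(c_v-o(1))\big(V(T')+Y(T')\big)=(c_v-o(1))\sum_i\big(1-s_i(T')\big).
$$
As before, (9) implies (10). Let $i$ lie in a good cube $Q$, with $\xi=\|i\|/R\le1-3\delta$. For large $T$, Lemma 6(a) applies on $[t_0,T']$ with $\lambda=r(\xi+3\delta)$. It gives
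$$1-\bar s_Q(T')\ge\Theta(\xi+3\delta)-3\delta.$$
Sum over these $i$, let $T\to\infty$, and then let $\delta\to0$. ∎

In case (a), the cordon uses only doses delivered before a time $o(T)$, so all later shipments have no value at leading order. In case (b), the policy constructed in the proof has a graded profile. Apart from the cordons and a small core, its coverage falls from about $\Theta(0)=\theta$ near the source to about $\Theta(1)=0$ at radius $R$.

Our last result concerns the exponent $n-1$, which in the plane corresponds to constant weekly shipments.

**Theorem 3 (Logarithmic returns).** *Suppose that $D(t)\sim Wt^{n-1}$ with $W\in(0,\infty)$. Then the lower and upper limits of $J^*(T)/T^n$ as $T\to\infty$ are positive and finite. As $W\to\infty$, both are asymptotic to*
$$
c_hz\,\omega\Big(\frac{(n-1)r}{m\log W}\Big)^n.
$$

*Proof.* Put $\Gamma=m\log W/(n-1)$. Fix a small $\varepsilon>0$, then take $W$ large, and then $T$ large.

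A cordon of large radius $L$ can be closed by time $C_3W^{-1/(n-1)}L$, where $C_3$ is independent of $W$. The exponent in (7) at time $T$ is then $(1+\varepsilon)rT-L(\Gamma-O(1))$. It is negative for $L=(1+2\varepsilon)rT/\Gamma$. For this $L$, Proposition 1 and (5) give $J^*(T)\le(c_hz+o(1))\,\omega L^n$.

For the lower bound, take $\eta$ from Lemma 5 with $\lambda=(1-\varepsilon)r$. Take $c_0$ from Lemma 3 with accuracy $\eta/2$ and $\mu=1$. The supply hypothesis of that lemma holds with $\nu=(c_0/(2W))^{1/(n-1)}$, and $m\log(1/\nu)=\Gamma+O(1)$. Thus the seeding hypothesis of Lemma 5 holds with $t_0=\nu L$ and $\ell=(1+\varepsilon)L\Gamma$.

Now choose $L=(1-3\varepsilon)rT/\Gamma$. Then $t_0+\ell/\lambda\le(1-\varepsilon/2)T$ and $D(T)=o(L^n)$. Lemma 5 and (5) give $J^*(T)\ge(c_h(z-\varepsilon)-o(1))\,\omega L^n$. Together, the two bounds prove the asymptotic formula.

The lower limit is positive for every $W$, because multiplying $D$ by a large constant cannot increase $J^*$. The upper limit is finite even without vaccination, by Lemma 1 with $\tau=T$ and $L$ a large multiple of $T$. ∎

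## V. Examples

Consider the square lattice in the plane. Let $b_{00}\in[1/2,1)$, with the remaining contacts shared equally among the four adjacent regions. Then $\omega=2$ and Assumption 2(a) holds.

For the SIR model with transmission rate $\beta$ and recovery rate $\gamma<\beta$, we have $m=1$, $r=\beta-\gamma$, $\theta=r/\beta$ and $\Theta(\xi)=\theta(1-\xi)$. The containment constant is
$$
\kappa_*=8\theta r^2=\frac{8(\beta-\gamma)^3}\beta,
$$
which corresponds to weekly shipments $V_w^{\max}\sim98\,\kappa_*\,w/(\log w)^2$. Theorems 2 and 3 give the following costs.

| Shipment in week $w$ | Containment | Leading term of $J^*(T)$ |
|---|---|---|
| $7W$, with $T\to\infty$ and then $W\to\infty$ | impossible | $2c_hz\,(rT/\log W)^2$ |
| $w^{\alpha-1}$, $1<\alpha<2$ | impossible | $2c_hz\,\big(\tfrac\alpha{\alpha-1}\big)^2(rT/\log T)^2$ |
| $w^{\alpha-1}$, $\alpha>2$ | possible | $\tfrac23c_v\theta\,\big(\tfrac\alpha{\alpha-1}\big)^2(rT/\log T)^2$, if $c_v\le c_h$ |

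In the first row, dividing the cost by four requires squaring $W$.

For the SEIR model, $m=2$ and $\kappa_*=2\theta r^2$. At equal $\mathcal R_0$ and equal growth rate, a latent stage therefore divides the critical supply by four. The reason is that each transmission on the way to a cordon must also pass through the latent stage before the cordon closes.

## VI. Conclusion

On a lattice, the capacity and shipment constraints of [1] lead to a containment threshold of order $(t/\log t)^n$, with the exact constant $\kappa_*$ under Assumption 2. In the regimes of Theorems 2 and 3, the optimal cost is attained to leading order by policies that treat each region at most once.

We have not determined whether containment is possible when $D(t)\sim\kappa_*(t/\log t)^n$, nor the constant without Assumption 2, nor the leading term of the optimal cost for $\alpha=n$. In a stochastic model with finite populations, a cordon can stop an outbreak outright. It would be interesting to describe the passage from that behavior to the present one as the regional populations grow.

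## Appendix: Proofs of Auxiliary Results

*Proof of Lemma 4.* Put $\rho=\rho_{t_1}(A)\le1$, and let $\phi$ be the right Perron vector with largest entry $1$. For neighbors $i,j\in A$ we have $\phi_i\ge\rho\phi_i\ge\delta b_{ij}\phi_j$. Hence $\min\phi_i\ge(\delta b_{\min})^N$, where $b_{\min}$ is the smallest positive entry of $b$.

Choose $H>0$ with $\int_H^\infty a<\delta$. Since $\hat a(\lambda)\ge1$,
$$
\rho\int_0^Ha(\tau)e^{-\lambda\tau}d\tau>\rho\hat a(\lambda)-\delta\ge1.
$$
We may assume $y_*=\min_Ay_i(t_0)>0$. Define $\underline y_i(t)=\tfrac12y_*\phi_ie^{\lambda(t-t_0-H)}$, so that $y_i>\underline y_i$ on $[t_0,t_0+H]$. Suppose that equality first occurs at a time $t\le t_1$, in a region $i\in A$. By (3) and (4),
$$
y_i(t)\ge s_i(t_1)\sum_{j\in A}b_{ij}\int_0^Ha(\tau)\,\underline y_j(t-\tau)\,d\tau>\underline y_i(t),
$$
a contradiction. Thus $y_i(t_1)\ge\underline y_i(t_1)$ on $A$, and the claim holds with $C=\log2+rH-N\log(\delta b_{\min})$. ∎

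*Proof of Lemma 5.* Choose $\delta\in(0,1/4)$ and $H_1$ such that $1/\hat a(\lambda)\le1-4\delta$ and the map
$$
\Phi(y)=(1-\delta)\Big(1-\exp\Big(-y\int_0^{H_1}a\Big)\Big)
$$
has a fixed point larger than $z-\varepsilon/2$. For large cubes $Q$, the Rayleigh quotient $\langle\mathbf 1_Q,b\mathbf 1_Q\rangle/|Q|$ tends to $1$. Translating a component of such a cube, we obtain a finite connected set $A\ni0$ on which $b$ has Perron root at least $1-\delta$. Let $C$ be the constant of Lemma 4 for $\delta$ and $|A|$.

Put $y_*=\delta(c_1/2)^{|A|}$. Since $\Phi$ is increasing and strictly concave, its iterates from $y_*$ converge to its positive fixed point. Choose $k$ with $\Phi^k(y_*)\ge z-\varepsilon/2$. Set
$$
t_1=t_0+\frac{\ell+C+1}\lambda,\qquad H=\frac{C+1}\lambda+|A|+kH_1,
$$
and take $\eta\le\delta$.

Call $i\in B_L$ *regular* if $y_i(t_0)\ge e^{-\ell}$ and $V_i(t)\le\eta$. At most $2\eta|B_L|$ regions of $B_L$ are not regular.

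Suppose that all of $j+A$ is regular. If $y_i(t_1)<\delta$ throughout $j+A$, then $s_i(t_1)\ge1-2\delta$ there and $\rho_{t_1}(j+A)\ge1-3\delta$. Lemma 4 would then give $y_i(t_1)>1$, which is impossible. Hence some region of $j+A$ has $y_i(t_1)\ge\delta$. Applying (8) along a path in $j+A$ gives $y_j(t_1+|A|)\ge y_*$.

For regular $j$ and $\tau+H_1\le t$, inequality (4) gives
$$y_j(\tau+H_1)\ge\Phi\Big(\min_{j':\,b_{jj'}>0}y_{j'}(\tau)\Big).$$
After $k$ iterations, we obtain $y_i(t)\ge z-\varepsilon/2$ whenever all of $i+B_k+A$ is regular. This condition excludes at most $2\eta|B_k+A|\,|B_L|+O(L^{n-1})$ regions of $B_L$. Taking $\eta$ small and $L_0$ large completes the proof. ∎

*Proof of Lemma 6.* For a finite set $A$, define
$$
\chi(A)=\sup\Big\{2\sum_i\varphi_i-\langle\varphi,b\varphi\rangle:\ \varphi\text{ real and supported in }A\Big\}.
$$
This quantity is nonnegative, increasing in $A$, and additive over the connected components of $A$.

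Let $Q^+$ consist of $Q$ and its neighbors. For $\varphi$ supported in $Q$, positive semidefiniteness gives
$$
0\le\langle\varphi-\mathbf 1_{Q^+},b(\varphi-\mathbf 1_{Q^+})\rangle\le\langle\varphi,b\varphi\rangle-2\sum_i\varphi_i+|Q^+|.
$$
Hence $\chi(Q)\le|Q^+|$. Choose $M$ so that $|Q|\ge(1-\delta)|Q^+|$.

A *cluster at time $t$* is a connected component $A$ of $\{i\in Q:s_i(t)\ge\delta\}$. Its Perron root $\rho=\rho_t(A)$ is the largest eigenvalue of the symmetric matrix $(\sqrt{s_i}\,b_{ij}\sqrt{s_j})_{i,j\in A}$. It is positive, since positive semidefiniteness forces $b_{ii}>0$. The Rayleigh quotient at $(\sqrt{s_i})_{i\in A}$ gives $\langle s\mathbf 1_A,b(s\mathbf 1_A)\rangle\le\rho\sum_As_i$. Taking $\varphi=s\mathbf 1_A/\rho$ in the definition of $\chi$ yields
$$
\sum_{i\in A}s_i(t)\le\rho_t(A)\,\chi(A). \tag{12}
$$

Divide $[t_0,t_1]$ into $q$ intervals of length $\Delta$, with endpoints $\tau_0<\dots<\tau_q$. Since $s$ is nonincreasing, each cluster at time $\tau_{k+1}$ lies in a cluster at time $\tau_k$. A *chain* is a nested sequence of clusters at consecutive times $\tau_k,\dots,\tau_l$. Its *weight* is the sum of their Perron roots. Let $F_k(A)$ be the largest weight of a chain that starts with the cluster $A$ at time $\tau_k$. We claim that
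$$
\sum_{l=k}^q\ \sum_{i\in A:\ s_i(\tau_l)\ge\delta}s_i(\tau_l)\le F_k(A)\,\chi(A). \tag{13}
$$

We argue by backward induction on $k$. The term $l=k$ is bounded by (12). The remaining terms total at most $\sum_{A'}F_{k+1}(A')\chi(A')$, where $A'$ ranges over the clusters at time $\tau_{k+1}$ inside $A$. Additivity and monotonicity give $\sum_{A'}\chi(A')\le\chi(A)$. Finally, $F_k(A)=\rho_{\tau_k}(A)+\max_{A'}F_{k+1}(A')$, with an empty maximum equal to $0$. This proves (13).

Sum (13) over the clusters at time $\tau_1$, and use $\chi(Q)\le|Q|/(1-\delta)$. We obtain a chain $A_1\supseteq\dots\supseteq A_l$, possibly empty, whose roots $\rho_k=\rho_{\tau_k}(A_k)$ satisfy
$$
\sum_{k=1}^q\rho_k\ge\sum_{k=1}^q\big(\bar s_Q(\tau_k)-2\delta\big), \tag{14}
$$
where $\rho_k=0$ for $k>l$. Let $C'$ be the constant of Lemma 4 for $\delta$ and $N=M^n$.

For (a), take $q=1$. If $\bar s_Q(t_1)>1/\hat a(\lambda)+3\delta$, then (14) gives $\rho_1>1/\hat a(\lambda)+\delta$. Lemma 4 and $y_i\le1$ imply $\lambda(t_1-t_0)\le\ell_Q+C'$. This proves (a) for any $C\ge C'$.

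For (b), take $q=\lceil1/\delta\rceil$ and put
$$\lambda_k=\frac r\theta\Big(\rho_k-\frac1{\mathcal R_0}-\delta\Big)<r.$$
For $k\le l$ we have
$$
\min_{A_k}y_i(\tau_k)\ge e^{\lambda_k\Delta-C'}\min_{A_k}y_i(\tau_{k-1}).
$$
If $\lambda_k\le0$, this follows from monotonicity. If $\lambda_k>0$, Assumption 2(b) gives $\rho_k\ge1/\hat a(\lambda_k)+\delta$, so Lemma 4 applies.

The sets $A_k$ are nested, so these inequalities can be combined. Using $y_i\le1$, and $\lambda_k<0$ for $k>l$, we obtain
$$\Delta\sum_{k=1}^q\lambda_k\le\ell_Q+qC'.$$
Since $\bar s_Q$ is nonincreasing with values in $[0,1]$,
$$
\Delta\sum_{k=1}^q\bar s_Q(\tau_k)\ge\int_{t_0}^{t_1}\bar s_Q\,dt-\Delta\ge\int_{t_0}^{t_1}(\bar s_Q-\delta)\,dt.
$$
The last two displays and (14) prove (b) with $C=qC'$. ∎
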